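# Adaptive efficient estimation in semi-Markov noise that does not average out: Pinsker's theorem in a random medium

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal is observed over $n$ periods in a noise whose intensity is a semi-Markov or, more generally, a regenerative process. Under a domain of attraction condition on one regeneration cycle, we find the exact asymptotics of the minimax risk over Sobolev balls. At the scale of the optimal bandwidth the Fisher information converges to a random measure, which may be purely atomic. The sharp constant is the largest error with which a stationary Gaussian signal is filtered through this measure. Pinsker's constant corresponds to Lebesgue measure. Under one more mild condition, a single model selection procedure attains the constant without knowing the smoothness, the radius or the noise law. We determine three non-classical regimes for a family of semi-Markov noises. For a Cox–Ingersoll–Ross variance at the Feller boundary, the minimax risk for smoothness $k$ has order $n^{-2k/(k+1)}$ instead of $n^{-2k/(2k+1)}$.

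*MSC:* primary 62G08; secondary 62C20, 60K15.

*Keywords:* Asymptotic efficiency; Model selection; Pinsker constant; Random measure; Semi-Markov noise.

## 1 Introduction

We study the continuous time regression
$$dy_t=S(t)\,dt+d\xi_t,\qquad d\xi_t=\sigma_t\,dw_t+dz_t,\qquad 0\le t\le n. \tag{1.1}$$
The unknown signal $S$ is a function on $\mathbb T=\mathbb R/\mathbb Z$, $w$ is a Brownian motion, $z$ is a jump process, and the intensity $\sigma$ regenerates at the epochs of a renewal process. Let $Q$ be the law of the noise and $\|\cdot\|$ the norm of $L_2(\mathbb T)$. For an integer $k\ge1$ and $r>0$ put
$$W^k_r=\Big\{f\in H^k(\mathbb T):\sum_{j=0}^k\|f^{(j)}\|^2\le r\Big\},$$
$$\mathcal R_Q(\widetilde S,S)=\mathbf E_{Q,S}\|\widetilde S-S\|^2,\qquad \mathcal R_n=\inf_{\widetilde S}\sup_{S\in W^k_r}\mathcal R_Q(\widetilde S,S).$$
The infimum is over all estimators, including those that use $Q$, $k$ and $r$.

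For white noise of intensity $\sigma^2$, Pinsker [16] proved that $\mathcal R_n\sim r_k^*(\sigma^2/n)^{2k/(2k+1)}$, where
$$r_k^*=((2k+1)r)^{1/(2k+1)}\Big(\frac{k}{(k+1)\pi}\Big)^{2k/(2k+1)} .$$
This bound was later attained adaptively [6] and extended to heteroscedastic errors [7, 9] and to semimartingale noises [13, 15].

Barbu, Beltaief and Pergamenshchikov [1, 2] sought a noise whose dependence survives as $n\to\infty$, so that the problem does not return to the white noise model. They took $\sigma$ constant and put a renewal reward process into $z$. Their efficiency bound is again Pinsker's, and it comes from the Brownian member of their family of noises. In fact, when the noise law is given and the path is observed continuously, the jump part can be subtracted from $y$. A renewal structure can therefore change $\mathcal R_n$ only through $\sigma$.

We show that through $\sigma$ it changes the problem substantially, and we solve the problem that results. Fold the information $\sigma_t^{-2}dt$ onto the circle and magnify it to the scale $h_n$ of the optimal bandwidth. Under the conditions of Section 2 it converges to a random measure $\mu$ on $\mathbb R$, which we call the medium. Our main theorem states that
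$$\mathcal R_n\sim V_k(\mu,r)\,h_n^{2k},$$
where $V_k$ is defined in (2.4), and that one adaptive procedure attains this value.

The medium can be singular for very ordinary noises. Let $\sigma$ be the modulus of a planar Ornstein–Uhlenbeck process. Then $\int\sigma\,dw$ has uncorrelated increments and moments of all orders. Yet $\mu$ is a purely atomic $1/2$-stable measure, and
$$\mathcal R_n\sim \mathrm{const}\cdot r^{1/(k+1)}n^{-2k/(k+1)}.$$

The closest earlier work is that of Delattre and Hoffmann [5]. They considered white noise multiplied by a random function that does not depend on $n$, and showed that Pinsker's bound can be improved when the law of that function is known. Our formula for flat media, Proposition 4.5(i), is of their type. In [5], as in [7, 9], the noise level varies on a much longer scale than the bandwidth, so the problem is locally diagonal in frequency. Degenerate designs are also known to change rates of convergence [8]. The new points here are the exact constant when the disorder persists at the scale of the bandwidth, and adaptation to the law of the disorder.

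Section 2 contains the conditions, Section 3 the procedure and Section 4 the results. Sections 5–7 develop the tools, and Section 8 proves the general theorems. The constants and examples are computed in the Appendix.

## 2 Main conditions

Let $(\tau_i,\sigma^{(i)})_{i\ge1}$ be i.i.d. cycles, where $\sigma^{(i)}$ is a positive random function on $[0,\tau_i)$. Put $T_i=\tau_1+\dots+\tau_i$, $T_0=0$, and $\sigma_t=\sigma^{(i)}(t-T_{i-1})$ for $T_{i-1}\le t<T_i$. This includes positive functions of a semi-Markov process started at a recurrent state. We assume that almost surely
$$\int_0^{\tau_1}\sigma_t^2\,dt<\infty\qquad\text{and}\qquad \Theta:=\int_0^{\tau_1}\sigma_t^{-2}\,dt<\infty .$$
The process $z$ is càdlàg and is the almost sure limit, as $\epsilon\to0$, of the sums of its jumps of modulus greater than $\epsilon$. An example is the process $\sum_{T_i\le t}Y_i$ of [1]. The Brownian motion $w$ is independent of the cycles and $z$ taken together.

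Both $z$ and $\sigma$ are observable: $y$ and $z$ have the same jumps, and $\int\sigma_t^2dt$ is the quadratic variation of $y-z$. For an interval $A\subset[0,n]$ and a bounded function $g$ on $\mathbb T$ define
$$M_A(g)=\int_A g(t)\sigma_t^{-2}dt,\qquad X_A(g)=\int_A g(t)\sigma_t^{-2}\,d(y-z)_t. \tag{2.1}$$
Given $\sigma$, the variables $X_A(g)$ are jointly Gaussian with means $M_A(gS)$ and covariances $M_A(gg')$. They are independent for disjoint intervals $A$.

For $g\in C_c(\mathbb R)$ put $g_{x,h}(t)=\sum_{j\in\mathbb Z}g((t+j-x)/h)$. The information near $x$ at scale $h$ is the measure on $\mathbb R$ given by
$$\mu_{A,x,h}(g)=h^{2k}M_A(g_{x,h}). \tag{2.2}$$

**H₁)** *The variable $\tau_1$ has a density and finite moments of all orders.*

Write $\check\tau=\mathbf E\tau_1$. For $g\ge0$ on $\mathbb T$ set
$$\Phi(g)=\frac1{\check\tau}\int_0^1\mathbf E\Big[1-\exp\Big(-\int_0^{\tau_1}g(x+t)\sigma_t^{-2}dt\Big)\Big]dx .$$
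This functional is monotone, subadditive and translation invariant.

**H₂)** *There are a function $D$, regularly varying at zero with index $d>0$, and a locally finite random measure $\mu$ on $\mathbb R$, not almost surely zero, such that for every nonnegative $g\in C_c(\mathbb R)$*
$$\lim_{h\to0}\frac{\Phi(h^{2k}g_{0,h})}{D(h)}=\Psi(g):=-\ln\mathbf E e^{-\mu(g)} .$$

We choose $h_n$ so that $nD(h_n)\to1$. It is regularly varying with index $-1/d$ [4, Theorem 1.5.12].

**H₃)** *For some $\delta>0$ and all large $n$,* $\ n\,\Phi\big(h_n^{2k-1}\mathbf 1_{[0,\,h_nn^{-\delta}]}\big)\ge n^{\delta}$.

**Remark 2.1.** Condition H₁ is weaker than the renewal conditions of [1]. Condition H₂ concerns a single cycle, and it holds whenever $\mathbf E\Theta<\infty$. Condition H₃ is used only for adaptation. It follows from H₂ when $d>1$ (Lemma 5.3).

We now define the constant. For a finite symmetric measure $s$ on $\mathbb R$, a locally finite measure $\nu$ and a real function $a\in C_c(\mathbb R)$, let
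$$\mathcal E(a,s,\nu)=\int\Big|1-\int a(u)e^{i\omega u}\nu(du)\Big|^2s(d\omega)+\int a^2d\nu,\qquad e(s,\nu)=\inf_a\mathcal E(a,s,\nu). \tag{2.3}$$
Let $G$ be a centered stationary Gaussian process with spectral measure $s$. Suppose that we observe $G\,d\nu$ plus an independent white noise with variance measure $\nu$. Then $e(s,\nu)$ is the conditional variance of $G(0)$. We put
$$V_k(\mu,r)=\sup\Big\{\mathbf E\,e(s,\mu):\int\omega^{2k}s(d\omega)\le r\Big\}. \tag{2.4}$$

## 3 Model selection

**Local polynomials.** Fix a time interval $A$ of length at least one and an integer $p\ge1$. Divide an interval $I\subset[0,1)$ into $2p$ equal parts, and let $I_1,\dots,I_p$ be the parts with odd numbers. Let $\Pi_I$ be the polynomial of degree less than $p$ such that
$$M_A(\Pi_I\mathbf 1_{I_l})=X_A(\mathbf 1_{I_l}),\qquad 1\le l\le p .$$
It exists and is unique by Lemma 7.1. Put $v(I)=\min_lM_A(I_l)$ and $C_p=(2p)^p$.

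**Pilot estimator.** Take $A=[0,\varepsilon n]$ and $p=k$. Set $\widetilde S_{k,\varepsilon}(t)=\Pi_I(t)$, where $I$ is the shortest dyadic interval that contains $t$ and satisfies $v(I)\ge|I|^{-2k}$. If there is no such interval, set $\widetilde S_{k,\varepsilon}(t)=0$. Let $\overline S$ be the projection of $\widetilde S_{k,\varepsilon}$ on the trigonometric polynomials of degree at most $J$.

**Local filters.** For positive integers $B$ and $b$ we localize and cap a measure $\nu$ as follows:
$$\chi_B(u)=\min(1,(B-|u|)_+),\qquad \kappa_\nu=\frac{\chi_B}{\max(1,\nu(\chi_B)/b)},\qquad \nu^\circ=\kappa_\nu\nu .$$
Let $K_s(u)=\int e^{i\omega u}s(d\omega)$. For a finite measure $\nu$ on $[-B,B]$, denote by $a_{s,\nu}$ the continuous solution (see Lemma 6.1) of
$$a(u)+\int K_s(u-u')a(u')\nu(du')=K_s(u),\qquad |u|\le B. \tag{3.1}$$
Now take $A=[2\varepsilon n,(1-\varepsilon)n]$. At a point $x$ put $\nu=\mu_{A,x,h}$ and $\psi=\kappa_\nu a_{s,\nu^\circ}$. For $\lambda=(k,\varepsilon,J,h,B,b,s)$ define
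$$S_\lambda(x)=\overline S(x)+h^{2k}\big(X_A(\psi_{x,h})-M_A(\psi_{x,h}\overline S)\big). \tag{3.2}$$
Let $\widehat S_\lambda$ be the projection of $S_\lambda$ on the ball $\{\|f\|\le\ln n\}$.

The set $\Lambda$ consists of all $\lambda$ with the following properties:

- $k$, $1/\varepsilon$, $B$, $b$ are positive integers not exceeding $\ln n$, and $\varepsilon\le1/4$;
- $J$, $1/h$ are positive integers not exceeding $e^{\ln^2n}$, and $2Bh<1$;
- $s$ is among the first $n$ terms of a fixed enumeration of the finitely supported symmetric measures with rational atoms and weights.

Thus $\#\Lambda\le e^{3\ln^2n}$ for large $n$.

**Selection.** Take $A=[n-n/\ln n,n]$ and $p=p_n=\lceil\sqrt{\ln n}\,\rceil$. For $0\le j\le\ln^2n$, with $I$ running over the dyadic intervals of length $2^{-j}$, put
$$\check S_j=\sum_I\Pi_I\mathbf 1_I,\qquad \eta_j=C_{p_n}\ln^2n\,\Big(\frac{2^{-j}}{\min_Iv(I)}\Big)^{1/2}.$$
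A point $\eta$ of the grid $\{2^{-i}:0\le i\le\ln^2n\}$ is called feasible if $\eta_j\le\eta$ for some $j$. In that case $\check S^\eta$ denotes $\check S_j$ for the largest such $j$.

Let $|f|_\Lambda=\max_u|(u,f)|$, where $u$ runs over the nonzero differences $\widehat S_\lambda-\widehat S_{\lambda'}$, normalized in $L_2$. Following Lepski's idea [14], let $\widehat\eta$ be the smallest feasible $\eta$ such that $|\check S^\eta-\check S^{\eta'}|_\Lambda\le4\eta'$ for all grid points $\eta'\ge\eta$. The procedure is
$$\widehat S_*=\widehat S_{\widehat\lambda},\qquad \widehat\lambda=\operatorname{argmin}_{\lambda\in\Lambda}\|\widehat S_\lambda-\check S^{\widehat\eta}\|. \tag{3.3}$$
If no grid point is feasible, we put $\widehat S_*=0$. The procedure uses none of $k$, $r$ and $Q$.

## 4 Main results

We begin with an oracle inequality. It does not use the regenerative structure.

**Theorem 4.1.** *Let $n$ exceed an absolute constant, and let $S\in W^k_r$ with $k\le p_n$. Put*
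$$\eta_*=2\min_j\max\big(\eta_j,\ C_{p_n}\sqrt r\,2^{-jk},\ 2^{-\ln^2n}\big).$$
*If $\eta_*\le1$, then, with conditional probability at least $1-e^{-\ln^3n}$ given $\sigma$,*
$$\|\widehat S_*-S\|\le\min_{\lambda\in\Lambda}\|\widehat S_\lambda-S\|+12\eta_* .$$

The next two statements are the lower bound and the non-adaptive upper bound.

**Theorem 4.2.** *Under* H₁ *and* H₂, $\ \liminf_n h_n^{-2k}\mathcal R_n\ge V_k(\mu,r)$.

**Proposition 4.3.** *Under* H₁ *and* H₂,
$$\limsup_n h_n^{-2k}\min_{\lambda\in\Lambda}\sup_{S\in W^k_r}\mathcal R_Q(\widehat S_\lambda,S)\le V_k(\mu,r).$$

Together they lead to the main result.

**Theorem 4.4.** *Under* H₁ *and* H₂, *for every $r>0$,*
$$\lim_{n\to\infty}h_n^{-2k}\,\mathcal R_n=V_k(\mu,r)\in(0,\infty).$$
*If* H₃ *also holds, the procedure (3.3) is efficient:*
$$\sup_{S\in W^k_r}\mathcal R_Q(\widehat S_*,S)\sim\mathcal R_n .$$

For two kinds of media the constant simplifies.

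**Proposition 4.5.** (i) *If $\mu(du)=Z\,du$ for a random variable $Z>0$ with $\mathbf EZ^{-1}<\infty$, then*
$$V_k(\mu,r)=r_k^*\,\varsigma_k(Z)^{2k/(2k+1)},\qquad \varsigma_k(Z)=\frac{k+1}k\int_0^\infty\big(\mathbf E(1+Zx)^{-2}\big)^{1+1/(2k)}dx .$$
*For constant $Z$ we have $\varsigma_k(Z)=1/Z$.*

(ii) *If $\mu$ is the stable measure with $\Psi(g)=c\int g^\alpha$, $0<\alpha<1$, then*
$$V_k(\mu,r)=\mathbf c_{k,\alpha}\,r^{1/(2k\alpha+1)}\,c^{-2k/(2k\alpha+1)},$$
*where $\mathbf c_{k,\alpha}$ is the value of (2.4) for $c=r=1$.*

The classical rate holds exactly when one cycle carries finite mean information.

**Corollary 4.6.** *Under* H₁ *alone,*
$$\lim_n n^{2k/(2k+1)}\mathcal R_n=r_k^*\,(\check\tau/\mathbf E\Theta)^{2k/(2k+1)}.$$
*The limit is zero if $\mathbf E\Theta=\infty$. If $\mathbf E\Theta<\infty$, then $\widehat S_*$ is efficient.*

Consider next a semi-Markov intensity whose sojourn time depends on its level:
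$$\sigma_t^{-2}=U_i\quad\text{on }[T_{i-1},T_i),\qquad \tau_i=\zeta_iU_i^{-\beta},\qquad 0\le\beta<1. \tag{4.1}$$
Here $(U_i)$ and $(\zeta_i)$ are independent i.i.d. sequences. We assume that $U_1\ge1$, that $\mathbf P(U_1>x)\sim c_0x^{-\gamma}$ with $c_0,\gamma>0$, and that $\zeta_1$ has a density with compact support in $(0,1)$. If $\gamma+\beta>1$, then $\mathbf E\Theta<\infty$ and Corollary 4.6 applies.

**Theorem 4.7.** *Let $\gamma+\beta<1$ in (4.1). Then $\widehat S_*$ is efficient for all $k$ and $r$, and there are three regimes.*

(i) *Let $\beta<1/(2k+1)$. Put $\alpha=\gamma+\beta$ and $c=c_0\gamma\Gamma(1-\alpha)\mathbf E\zeta_1/(\alpha\check\tau)$, and let $\mathbf Ee^{-tZ_\alpha}=e^{-t^\alpha}$. Then*
$$\mathcal R_n\sim r_k^*\big(\varsigma_k(Z_\alpha)\,(cn)^{-1/\alpha}\big)^{2k/(2k+1)} .$$

(ii) *Let $\beta=1/(2k+1)$. Then*
$$\mathcal R_n\sim V_k(\mu,r)\,n^{-2k/(1+(2k+1)\gamma)}.$$
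*Here $\mu$ has density $\sum_ix_i\mathbf 1_{[u_i,\,u_i+\zeta_ix_i^{-\beta}]}$, and $(u_i,x_i)$ is a Poisson process on $\mathbb R\times(0,\infty)$, independent of $(\zeta_i)$, with intensity $\check\tau^{-1}c_0\gamma x^{-\gamma-1}du\,dx$.*

(iii) *Let $\beta>1/(2k+1)$. Put $\alpha=\gamma/(1-\beta)$ and $c=c_0\Gamma(1-\alpha)\mathbf E\zeta_1^\alpha/\check\tau$. Then*
$$\mathcal R_n\sim\mathbf c_{k,\alpha}\,r^{1/(2k\alpha+1)}(cn)^{-2k/(2k\alpha+1)} .$$

Finally, let the variance be a Cox–Ingersoll–Ross process driven by a Brownian motion $w'$ independent of $w$:
$$d\sigma_t^2=2(\vartheta-\varrho\sigma_t^2)\,dt+2\sigma_t\,dw'_t,\qquad\sigma_0=1,\quad\varrho>0. \tag{4.2}$$
It stays positive exactly when Feller's condition $\vartheta\ge1$ holds. For $\vartheta=1$, $\sigma$ is the modulus of a planar Ornstein–Uhlenbeck process.

**Theorem 4.8.** *For the noise (4.2) with $\vartheta\ge1$, the procedure $\widehat S_*$ is efficient for all $k$ and $r$, and*
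$$\mathcal R_n\sim\begin{cases}r_k^*\Big(\dfrac{\vartheta-1}{\varrho n}\Big)^{2k/(2k+1)},&\vartheta>1,\\[3mm] \mathbf c_{k,1/2}\,r^{1/(k+1)}\big(\sqrt2\,\varrho n\big)^{-2k/(k+1)},&\vartheta=1.\end{cases}$$

**Remark 4.1.** In a white noise model with vanishing noise level, the minimax risk is asymptotically proportional to $r^{1/(2k+1)}$. In the atomic regimes the exponent of $r$ is different, so no choice of an equivalent noise level reproduces the risks. Moreover, in (4.2) with $z=0$, the weighted least squares estimators of [1] have maximal risk at least of order $n^{-2k/(2k+1)}$, because $\inf_t\mathbf E\sigma_t^2>0$. For $\vartheta=1$ they lose a power of $n$.

**Remark 4.2.** We have no closed form for $\mathbf c_{k,\alpha}$. Efficiency is proved for each fixed $Q$. Noises with $\mathbf P(\Theta=\infty)>0$, such as (4.2) with $\vartheta<1$, are not covered.

## 5 Renewal properties of the information

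In this section H₁ and H₂ are assumed. We call a probability negligible if it is $O(n^{-q})$ for every $q$. By the inequalities of Doob and Rosenthal, the complement of
$$\Omega_n=\{|T_i-i\check\tau|\le n^{2/3}\ \text{ for all } i\le2n/\check\tau\}$$
has negligible probability. On $\Omega_n$, an interval $A\subset[0,n]$ contains one deterministic set of consecutive cycles and is covered by another. Both sets have $|A|/\check\tau+O(n^{2/3})$ elements.

If $f$ is the density of $\tau_1$, the convolution square of $\min(f,1)$ is continuous and nonzero. So the density of $T_2$ is bounded below on some interval. Consequently, for some $j_0$, the density of $T_{j_0}\bmod1$ is bounded below on $\mathbb T$ by a constant $c_*>0$. Doeblin's theorem then gives $\rho<1$ such that, for bounded $\varphi$ on $\mathbb T$,
$$\sup_x\Big|\mathbf E\varphi(x+T_j)-\int_{\mathbb T}\varphi\Big|\le C\rho^j\|\varphi\|_\infty. \tag{5.1}$$

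**Lemma 5.1.** *There is $c>0$ such that, for large $n$, every interval $A\subset[0,n]$ with $|A|\ge n^{3/4}$, every arc $I$ and every $v>0$,*
$$\mathbf P(\Omega_n,\ M_A(I)<v)\le\exp\big(1-c|A|\,\Phi(v^{-1}\mathbf 1_I)\big).$$

**Proof.** From the inner set of cycles keep every $(j_0+1)$-th one. Let $m_1,m_2,\dots$ be the masses that the kept cycles give to $I$. Given the past up to the end of one kept cycle, the starting point of the next one has density at least $c_*$ modulo one, and it is independent of that next cycle. Hence the conditional mean of each $e^{-m_i/v}$ is at most $1-c_*\check\tau\Phi(v^{-1}\mathbf 1_I)$. It remains to use $\mathbf P(\sum m_i<v)\le e\,\mathbf Ee^{-\sum m_i/v}$. ∎

**Lemma 5.2.** *Let $A_n\subset[0,n]$ be intervals with $\liminf|A_n|/n>0$, let $x_n\in\mathbb T$, and let $h=h(n)\to0$ satisfy $|A_n|D(h)\to1$. Then $\mu_{A_n,x_n,h}\to\mu$ in law for the vague topology.*

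**Proof.** It suffices to prove convergence of the Laplace functionals [12, Theorem 4.11]. Fix a nonnegative $g\in C_c(\mathbb R)$ and put
$$m_i=h^{2k}\int_{T_{i-1}}^{T_i}g_{x_n,h}(t)\sigma_t^{-2}dt .$$
Given the first $i-1$ cycles, $1-e^{-m_i}$ has mean $\varphi(T_{i-1})$, where
$$\int_{\mathbb T}\varphi=\check\tau\,\Phi(h^{2k}g_{0,h}),\qquad \|\varphi\|_\infty\le\epsilon_n:=\mathbf E\min(1,h^{2k}\|g\|_\infty\Theta)\to0 .$$
Let $i$ run over any deterministic set of $N\sim|A_n|/\check\tau$ consecutive indices, and put $\Sigma=\sum_i\varphi(T_{i-1})$. By H₂, $N\int\varphi\to\Psi(g)$. Apply (5.1) to each term of $\Sigma$, and conditionally to the later factor of each product in $\Sigma^2$. This gives
$$\mathbf E\Sigma=N\!\int\!\varphi+O(\epsilon_n),\qquad \mathbf E\Sigma^2\le\Big(N\!\int\!\varphi\Big)^2+O(\epsilon_n).$$
So $\Sigma\to\Psi(g)$ and $\prod_i(1-\varphi(T_{i-1}))\to e^{-\Psi(g)}$ in probability.

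The partial products of $e^{-m_i}/(1-\varphi(T_{i-1}))$ form a martingale with mean one. Stop it just before the predictable partial sums of $\Sigma$ exceed $\Psi(g)+1$. The stopped martingale is bounded, and the probability of early stopping tends to zero. Hence $\mathbf Ee^{-\sum m_i}\to e^{-\Psi(g)}$. Applying this to the inner and outer sets of cycles of $A_n$ proves the lemma. ∎

The functional $\Psi$ is monotone, subadditive, translation invariant and nonzero. It is therefore positive on every nonzero $g\ge0$. So, for each $c_1\in(0,1]$,
$$\liminf_{\ell\to0}\ \Phi(\ell^{2k}\mathbf 1_{[0,c_1\ell]})/D(\ell)>0. \tag{5.2}$$

**Lemma 5.3.** *If $d>1$, then* H₃ *holds.*

**Proof.** Let $\ell=h_n^{1-1/(2k)}$ and $\ell'=h_nn^{-\delta}$. By subadditivity and (5.2),
$$n\Phi(\ell^{2k}\mathbf 1_{[0,\ell']})\ge c\,(\ell'/\ell)\,nD(\ell)=n^{(d-1)/(2kd)-\delta+o(1)} .$$
Take $\delta<(d-1)/(4kd)$. ∎

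## 6 Linear filtering in a random medium

Two facts follow directly from (2.3). If $0\le\kappa\le1$ is continuous and $t\ge1$, then
$$e(s,\nu)\le e(s,\kappa\nu)\le s(\mathbb R),\qquad e(ts,\nu)\le t\,e(s,\nu). \tag{6.1}$$
Below, finite measures carry the weak topology.

**Lemma 6.1.** *Let $\nu$ be a finite measure on $[-B,B]$. Equation (3.1) has a unique continuous solution. This solution minimizes $\mathcal E(\cdot,s,\nu)$ and satisfies*
$$\int a_{s,\nu}^2\,d\nu\le s(\mathbb R),\qquad \int|a_{s,\nu}|\,d\nu\le\sqrt{s(\mathbb R)\,\nu(\mathbb R)}. \tag{6.2}$$
*The maps $(s,\nu)\mapsto a_{s,\nu}\in C[-B,B]$ and $(s,\nu)\mapsto e(s,\nu)$ are continuous.*

**Proof.** The functional $\mathcal E(\cdot,s,\nu)$ is strictly convex and coercive on $L_2(\nu)$. Its Euler equation is (3.1), holding $\nu$-almost everywhere. The equation itself then determines a unique continuous version of the minimizer. Comparison with $a=0$ gives (6.2).

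If $(s_j,\nu_j)\to(s,\nu)$, then $K_{s_j}\to K_s$ locally uniformly. By (3.1) and (6.2), the solutions are uniformly bounded and equicontinuous. Every limit point solves the limiting equation, so the whole sequence converges. Finally, $e(s,\nu)=K_s(0)-\int a_{s,\nu}K_s\,d\nu$. ∎

The next statement produces one local filter that is nearly optimal against all admissible spectra.

**Proposition 6.2.** *Let $\mathcal S$ be the set of symmetric measures $s'$ with $s'(\mathbb R)\le R$ and $\int\omega^{2k}ds'\le r'$. For every $\varepsilon>0$ there are integers $B,b$ and a measure $s$ from the enumeration of Section 3 such that*
$$\sup_{s'\in\mathcal S}\mathbf E\,\mathcal E(a_{s,\mu^\circ},s',\mu^\circ)\le V_k(\mu,r')+\varepsilon .$$

**Proof.** The set $\mathcal S$ is convex and compact. By (6.1) and Lemma 6.1, the functions $s\mapsto\mathbf Ee(s,\mu^\circ)$ are continuous, and they decrease to $\mathbf Ee(s,\chi_B\mu)$ as $b\to\infty$. These limits are upper semicontinuous. They decrease to $\mathbf Ee(s,\mu)$ as $B\to\infty$, because the functions $a$ in (2.3) have compact support.

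For a decreasing sequence of upper semicontinuous functions on a compact set, the maxima converge to the maximum of the limit. Using this twice, we find $B$ and $b$ such that
$$\max_{s\in\mathcal S}\mathbf Ee(s,\mu^\circ)\le V_k(\mu,r')+\varepsilon/2 .$$

Let $s_*$ be a maximizer, and put $F(s,s')=\mathbf E\,\mathcal E(a_{s,\mu^\circ},s',\mu^\circ)$. This function is affine in $s'$ and satisfies $F(s,s')\ge F(s',s')$. It is jointly continuous by Lemma 6.1, (6.2) and the bound $\mu^\circ(\mathbb R)\le b$.

We now use the saddle point argument of robust filtering [17]. For $s'\in\mathcal S$ and $s_t=(1-t)s_*+ts'$,
$$F(s_*,s_*)\ge F(s_t,s_t)\ge(1-t)F(s_*,s_*)+tF(s_t,s').$$
Thus $F(s_t,s')\le F(s_*,s_*)$. Letting $t\to0$ gives $F(s_*,s')\le F(s_*,s_*)$ for all $s'\in\mathcal S$. The function $s\mapsto\sup_{s'\in\mathcal S}F(s,s')$ is continuous, so $s_*$ can be replaced by a nearby measure from the enumeration. ∎

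## 7 Properties of the preliminary estimators

**Lemma 7.1.** *The polynomial $\Pi_I$ is well defined. For $k\le p$ and $t\in I$,*
$$\big|\mathbf E(\Pi_I(t)\mid\sigma)-S(t)\big|^2\le C_p^2|I|^{2k-1}\int_I|S^{(k)}|^2,\qquad \operatorname{Var}(\Pi_I(t)\mid\sigma)\le\frac{C_p^2}{v(I)} .$$

**Proof.** Let $P$ be a polynomial of degree less than $p$, with $M_A$-averages $P_1,\dots,P_p$ over $I_1,\dots,I_p$. It takes the value $P_l$ at some point of the closure of $I_l$, and these points are at least $|I|/(2p)$ apart. Lagrange's formula gives
$$\sup_I|P|\le\tfrac12C_p\max_l|P_l|.$$
So $P\mapsto(P_l)$ is a bijection, and $P(t)=\sum_lb_l(t)P_l$ with $\sum_l|b_l(t)|\le C_p/2$.

Given $\sigma$, the ratios $X_A(\mathbf 1_{I_l})/M_A(I_l)$ are independent. Their means are the averages of $S$, and their variances are at most $1/v(I)$. This proves the variance bound. For the bias, subtract from $S$ its Taylor polynomial of degree $k-1$, which is reproduced exactly. The remainder is at most $|I|^{k-1/2}(\int_I|S^{(k)}|^2)^{1/2}$. ∎

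**Lemma 7.2.** *Under* H₁ *and* H₂, *for fixed $\varepsilon$,* $\ \sup_{S\in W^k_r}\mathcal R_Q(\widetilde S_{k,\varepsilon},S)=O(h_n^{2k})$.

**Proof.** By Lemma 7.1, the conditional risk given $\sigma$ is bounded by a constant. We may therefore work on $\Omega_n$.

Suppose that the interval chosen at $t$ has length $\ell$. Then its half containing $t$ fails the mass condition. By Lemma 5.1, (5.2) and Potter's bounds [4, Theorem 1.5.6], this has probability at most
$$\pi(\ell)=C\exp\big(-c(\ell/h_n)^{d/2}\big),$$
uniformly in $t$. For the finitely many large dyadic $\ell$ not covered by (5.2), we use that $\Phi$ is positive on positive multiples of indicators of arcs. In the same way, the probability that no interval is chosen is at most $\pi(1)$.

Integrating the bounds of Lemma 7.1 over $t$, we see that the risk on $\Omega_n$ is at most
$$C_k^2(r+1)\sum_{j\ge0}2^{-2kj}\pi(2^{-j})+r\pi(1)=O(h_n^{2k}).\qquad∎$$

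## 8 Proofs

### 8.1 Proof of Theorem 4.1

Condition on $\sigma$. The estimators $\widehat S_\lambda$ are then independent of the $\check S_j$. For each $j$, the polynomials on different dyadic intervals are independent. By Lemma 7.1, for $\|u\|=1$,
$$\operatorname{Var}(u,\check S_j)\le\eta_j^2/\ln^4n,\qquad \|\mathbf E\check S_j-S\|\le C_{p_n}\sqrt r\,2^{-jk}.$$
There are at most $e^{6\ln^2n}$ directions $u$. By the Gaussian tail bound, with probability at least $1-e^{-\ln^3n}$ we have $|\check S_j-\mathbf E\check S_j|_\Lambda\le\eta_j$ for all $j$. We work on this event.

Let $j_*$ attain the minimum in the definition of $\eta_*$, and let $\eta_\circ$ be a grid point in $[\eta_*/2,\eta_*]$. Every grid point $\eta\ge\eta_\circ$ is feasible, with an index $j\ge j_*$. Hence $|\check S^\eta-S|_\Lambda\le2\eta$ for all such $\eta$. It follows that $\widehat\eta\le\eta_\circ$ and $|\check S^{\widehat\eta}-S|_\Lambda\le6\eta_*$.

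By (3.3), for every $\lambda$,
$$\|\widehat S_*-S\|^2-\|\widehat S_\lambda-S\|^2\le2\big(\widehat S_*-\widehat S_\lambda,\check S^{\widehat\eta}-S\big)\le12\eta_*\big(\|\widehat S_*-S\|+\|\widehat S_\lambda-S\|\big).$$
Dividing by the last factor proves the theorem. ∎

### 8.2 Proof of Theorem 4.2

We use a prior with independent blocks, as in [10]. It prevents distant observations from helping, so that the local limit of Lemma 5.2 is enough.

Fix $s$ with $\int\omega^{2k}ds<r$. Let $G_0,G_1,\dots$ be independent centered stationary Gaussian processes with spectral measure $s$. Let $0\le\chi\le1$ be smooth, supported in $[0,B]$ and equal to one on $[1,B-1]$, with derivatives bounded independently of $B$. For large $B$,
$$\mathbf E\int|(\chi G_0)^{(k)}|^2\le B\int\omega^{2k}ds+C_s<Br .$$
Choose $h\sim h_n$ such that $N=1/(Bh)$ is an integer, and put
$$S((jB+u)h)=h^k\chi(u)G_j(u),\qquad 0\le u<B,\quad 0\le j<N .$$
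Then
$$\|S^{(i)}\|^2=\frac{h^{2(k-i)}}{NB}\sum_j\int|(\chi G_j)^{(i)}|^2 .$$
By the law of large numbers, $\epsilon_n:=\mathbf P(S\notin W^k_r)\to0$.

Given $\sigma$ and $z$, the likelihood is $\exp(X_{[0,n]}(S)-\frac12M_{[0,n]}(S^2))$, which factorizes over the blocks. Hence the posterior law of $S(t)$ at $t=(jB+u)h$ is Gaussian, with variance
$$\mathsf v(t)=h^{2k}\chi^2(u)\,e\big(s,\chi^2(u+\cdot)\mu_{[0,n],t,h}\big).$$
This variance depends on the data only through $\sigma$. By Lemmas 5.2 and 6.1, for each $u$ the mean of the last factor converges, uniformly in $j$, to
$$\mathbf Ee(s,\chi^2(u+\cdot)\mu)\ge\mathbf Ee(s,\mu).$$
Therefore
$$\liminf_n h^{-2k}\int_0^1\mathbf E\,\mathsf v(t)\,dt\ge(1-2/B)\,\mathbf Ee(s,\mu). \tag{8.1}$$

It remains to restrict the prior to $W^k_r$. Let $Y$ be centered Gaussian with variance $\mathsf v$, and let $E$ be an event with $\mathbf P(E^c)=q\le1/9$. By the Cauchy–Schwarz inequality,
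$$\inf_c\mathbf E(Y-c)^2\mathbf 1_E=\mathbf EY^2\mathbf 1_E-\frac{(\mathbf EY\mathbf 1_{E^c})^2}{1-q}\ge\mathsf v\Big(1-\sqrt{3q}-\frac q{1-q}\Big)\ge\mathsf v(1-3\sqrt q).$$
For $q>1/9$ the final lower bound is trivial.

Apply this to the posterior law, with $E=\{S\in W^k_r\}$. Since $S$ is independent of $\sigma$, we have $\mathbf E(\sqrt q\mid\sigma)\le\sqrt{\epsilon_n}$. Hence
$$\mathcal R_n\ge(1-3\sqrt{\epsilon_n})\int_0^1\mathbf E\,\mathsf v(t)\,dt .$$
Now use (8.1), let $B\to\infty$, and take the supremum over $s$. By (6.1), the strict inequality $\int\omega^{2k}ds<r$ does not change this supremum. ∎

### 8.3 Proof of Proposition 4.3

Fix an integer $1/\varepsilon\ge4$ and let $A=[2\varepsilon n,(1-\varepsilon)n]$. Choose $h\sim(1-3\varepsilon)^{-1/d}h_n$ with $1/h$ an integer, so that $|A|D(h)\to1$. Put $F=S-\overline S$. By orthogonality,
$$\|F\|^2\le\|\widetilde S_{k,\varepsilon}-S\|^2+r(2\pi J)^{-2k},\qquad \|F^{(k)}\|^2\le r+(2\pi J)^{2k}\|\widetilde S_{k,\varepsilon}-S\|^2 .$$
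Take $J=\lfloor c/h\rfloor$ with a small constant $c$. By Lemma 7.2 there is $R$ such that, for large $n$ and all $S\in W^k_r$,
$$\mathbf E\|F\|^2\le Rh^{2k},\qquad \mathbf E\|F^{(k)}\|^2\le r':=(1+\varepsilon)r. \tag{8.2}$$
Take $B$, $b$ and $s$ from Proposition 6.2. The resulting $\lambda$ belongs to $\Lambda$ for large $n$.

For $f\in C[-B,B]$ set
$$q(f,\nu)=\Big(f(0)-\int a_{s,\nu^\circ}f\,d\nu^\circ\Big)^2,\qquad q_0(\nu)=\int a_{s,\nu^\circ}^2\,d\nu^\circ .$$
Write $\bar q(f)=\mathbf Eq(f,\mu)$ and $\bar q_0=\mathbf Eq_0(\mu)$, and put $f_x(u)=h^{-k}F(x+hu)$. By (2.1), (3.2) and $\kappa_\nu\le1$, the mean of $h^{-2k}(S_\lambda(x)-S(x))^2$, given $\sigma$ and the pilot, is at most
$$q(f_x,\mu_{A,x,h})+q_0(\mu_{A,x,h}). \tag{8.3}$$

Let $T$ be the first renewal epoch after $\varepsilon n$. Let $\mathcal G$ be generated by the cycles up to $T$ and by $w$ on $[0,\varepsilon n]$. Then $F$ is $\mathcal G$-measurable. The event $E=\{T\le2\varepsilon n\}$ lies in $\mathcal G$ and contains $\Omega_n$ for large $n$.

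On $E$, the conditional law of $\mu_{A,x,h}$ given $\mathcal G$ is the law of $\mu_{A-t,x-t,h}$ at $t=T$. Lemma 5.2 allows arbitrary sequences of intervals and points. So this law converges to that of $\mu$, uniformly in $x$ and $T$.

Put $\|f\|_*^2=\int_{-B}^B(f^2+|f^{(k)}|^2)$. The unit ball of this norm is relatively compact in $C[-B,B]$. On its closure, $q$ is bounded and jointly continuous in $(f,\nu)$ by Lemma 6.1. The function $q_0$ is also bounded and continuous. Since $q$ is quadratic in $f$, on $E$ the conditional mean of (8.3) given $\mathcal G$ is at most
$$\bar q(f_x)+\bar q_0+\epsilon_n(1+\|f_x\|_*^2),$$
where $\epsilon_n\to0$ does not depend on $x$ or $S$. By (8.2), $\int_0^1\mathbf E\|f_x\|_*^2dx\le2B(R+r')$.

Let $F_j$ be the Fourier coefficients of $F$, and define
$$s'=h^{-2k}\sum_{j\in\mathbb Z}\mathbf E|F_j|^2\,\delta_{2\pi jh}.$$
By (8.2), $s'\in\mathcal S$. Parseval's identity and Proposition 6.2 give
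$$\int_0^1\mathbf E\,\bar q(f_x)\,dx+\bar q_0=\mathbf E\,\mathcal E(a_{s,\mu^\circ},s',\mu^\circ)\le V_k(\mu,r')+\varepsilon .$$

For large $n$, projection on the ball of radius $\ln n$ does not increase the loss. It also makes the contribution of $E^c$ negligible. Using (6.1), we obtain
$$\limsup_nh_n^{-2k}\sup_{S\in W^k_r}\mathcal R_Q(\widehat S_\lambda,S)\le(1-3\varepsilon)^{-2k/d}\big((1+\varepsilon)V_k(\mu,r)+\varepsilon\big).$$
Let $\varepsilon\to0$. ∎

### 8.4 Proof of Theorem 4.4

The limit follows from Theorem 4.2 and Proposition 4.3. It is finite by Lemma 7.2.

To see that it is positive, take an admissible $s\neq0$ for which $K=K_s$ has compact support. The process $G-G(0)K/K(0)$ is independent of $G(0)$. Revealing it can only reduce the conditional variance, so
$$e(s,\mu)\ge\frac{K(0)^2}{K(0)+\mu(K^2)}>0 .$$

Now assume H₃. Put $\ell=h_nn^{-\delta}$ and choose $j$ with $2p_n\ell\le2^{-j}<4p_n\ell$. Each subinterval used by $\check S_j$ has length at least $\ell$, and there are polynomially many of them. By Lemma 5.1 with $|A|=n/\ln n$, all of them have mass at least $h_n^{1-2k}$, except with negligible probability. Since $C_{p_n}=n^{o(1)}$, on that event
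$$\eta_*\le n^{-\delta/2+o(1)}h_n^k .$$
Theorem 4.1 and the bound $\|\widehat S_*\|\le\ln n$ now give, uniformly on $W^k_r$,
$$\mathcal R_Q(\widehat S_*,S)^{1/2}\le\min_{\lambda\in\Lambda}\mathcal R_Q(\widehat S_\lambda,S)^{1/2}+o(h_n^k).$$
Proposition 4.3 completes the proof. ∎

## 9 Appendix

### A.1 Proof of Proposition 4.5

(i) Let $x(\omega)/(2\pi)$ be the density of the absolutely continuous part of $s$. Wiener's smoothing formula gives
$$\mathbf Ee(s,\mu)=\frac1{2\pi}\int\varphi(x(\omega))\,d\omega,\qquad\varphi(x)=\mathbf E\frac x{1+Zx}.$$
By monotone convergence, the requirement that $x(\cdot)$ be integrable may be dropped in (2.4).

The function $\varphi$ is concave, with $\varphi'(x)=\mathbf E(1+Zx)^{-2}$. For $t>0$, the expression $\varphi(x)-t\omega^{2k}x$ is maximal at
$$x_t(\omega)=\mathrm{Leb}\{x>0:\varphi'(x)>t\omega^{2k}\}.$$
Put $\mathcal I=\int_0^\infty(\varphi')^{1+1/(2k)}\le\mathbf EZ^{-1}$. By Fubini's theorem,
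$$\frac1{2\pi}\int\omega^{2k}x_t\,d\omega=\frac{\mathcal I\,t^{-1-1/(2k)}}{\pi(2k+1)},\qquad \frac1{2\pi}\int\varphi(x_t)\,d\omega=\frac{\mathcal I\,t^{-1/(2k)}}\pi .$$
Choose $t$ so that the first quantity equals $r$. The second is then the supremum, and it equals $((2k+1)r)^{1/(2k+1)}(\mathcal I/\pi)^{2k/(2k+1)}$.

(ii) Rescaling the amplitude and the argument of $G$ gives
$$V_k(\mu,r)=rV_k(r\mu,1),\qquad V_k(\mu,r)=\ell^{2k}V_k\big(\ell^{2k}\mu(\ell\,\cdot),r\big).$$
These two operations multiply $c$ by $r^\alpha$ and by $\ell^{2k\alpha+1}$, respectively. Choose $\ell$ with $cr^\alpha\ell^{2k\alpha+1}=1$. ∎

### A.2 Proof of Corollary 4.6

Let $\mathbf E\Theta<\infty$. The exponent in the definition of $\Phi(h^{2k}g_{0,h})$ is at most $h^{2k}\|g\|_\infty\Theta$, and its integral over $x$ equals $h^{2k+1}\Theta\int g$. By dominated convergence, H₂ holds with $D(h)=h^{2k+1}$ and $\mu(du)=(\mathbf E\Theta/\check\tau)\,du$. Apply Lemma 5.3, Theorem 4.4 and Proposition 4.5(i).

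Let $\mathbf E\Theta=\infty$. Adding to $y$ an independent Brownian motion of intensity $\epsilon$ cannot decrease $\mathcal R_n$. It replaces $\Theta$ by $\int_0^{\tau_1}(\sigma_t^2+\epsilon)^{-1}dt$. The mean of this variable is finite and tends to infinity as $\epsilon\to0$. ∎

### A.3 Proof of Theorem 4.7

Fix a nonnegative $g\in C_c(\mathbb R)$ and put
$$H(q,l)=\int_{\mathbb R}\Big[1-\exp\Big(-q\int_u^{u+l}g\Big)\Big]du\le C\min(1+l,\,ql).$$
For small $h$,
$$\check\tau\,\Phi(h^{2k}g_{0,h})=h\,\mathbf EH(U_1h^{2k+1},\tau_1/h).$$
Let $m=\max(2k+1,\,2k/(1-\beta))$ and $x=U_1h^m$. Then $\tau_1/h=\zeta_1x^{-\beta}h^{\beta m-1}$. The law of $x$, multiplied by $h^{-\gamma m}$, has tail at most $Ct^{-\gamma}$ at every $t>0$. Away from zero it converges to $c_0\gamma x^{-\gamma-1}dx$.

Locally uniformly in $x>0$, and uniformly in $\zeta_1$, the integrand behaves as follows:

- in case (i), $h^{1-\beta m}H\to\zeta_1x^{-\beta}\big(1-e^{-x\int g}\big)$;
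- in case (ii), $H=H(x,\zeta_1x^{-\beta})$;
- in case (iii), $H\to\int\big(1-\exp(-\zeta_1x^{1-\beta}g(u))\big)du$.

In each case the left side is at most $C\min(1,x^{1-\beta})$. Since $\gamma<1-\beta$, the tail bound shows that very small and very large $x$ contribute uniformly little. So we may pass to the limit under the expectation.

Using $\int_0^\infty(1-e^{-tx})x^{-\alpha-1}dx=\Gamma(1-\alpha)t^\alpha/\alpha$, we obtain H₂ with $D(h)=h^d$ and the following limits:

- in case (i), $d=(2k+1)\alpha$ and $\Psi(g)=c(\int g)^\alpha$, that is, $\mu(du)=c^{1/\alpha}Z_\alpha\,du$;
- in case (ii), $d=1+(2k+1)\gamma$ and $\Psi$ is the Laplace exponent of the stated Poisson sum;
- in case (iii), $d=1+2k\alpha$ and $\Psi(g)=c\int g^\alpha$.

In case (ii) the sum is locally finite, because $\Psi(tg)\to0$ as $t\to0$.

In cases (ii) and (iii), H₃ follows from Lemma 5.3. In case (i), put $\ell=h_nn^{-\delta}$ and $t=h_n^{-2k}n^\delta$ with small $\delta$. The event $\{t\le U_1\le2t\}$ has probability at least $c't^{-\gamma}$. On it, $\tau_1\ge c't^{-\beta}\ge2\ell$ and $h_n^{2k-1}U_1\ell\ge1$. Moreover, the cycle covers $[0,\ell]$ for a set of shifts of measure at least $\tau_1/2$. Hence
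$$n\Phi(h_n^{2k-1}\mathbf 1_{[0,\ell]})\ge c''nt^{-\alpha}\sim c''(h_nn^\delta)^{-\alpha},$$
which exceeds $n^\delta$ for small $\delta$ and large $n$. Theorem 4.4 and Proposition 4.5 finish the proof. ∎

### A.4 Proof of Theorem 4.8

A cycle ends when $\sigma$ returns to $1$ after visiting $2$. We use standard facts on one-dimensional diffusions [11]. The cycle length has a density and an exponential moment. The stationary law of $\sigma^2$ is gamma with shape $\vartheta$ and rate $\varrho$. The mean of an integral over one cycle is $\check\tau$ times the stationary mean of the integrand.

For $\vartheta>1$ this gives $\mathbf E\Theta/\check\tau=\varrho/(\vartheta-1)$, and Corollary 4.6 applies.

Let $\vartheta=1$. It is known that $\int_0^t\sigma_u^{-2}du$ then has a $1/2$-stable limit [3]. We also need to know that this information arrives in very short time intervals.

*Step 1: the tail of $\Theta$.* We have $d\sigma_t=(1/(2\sigma_t)-\varrho\sigma_t)dt+dw'_t$, with scale function $\int_1^xu^{-1}e^{\varrho u^2}du$. For $m>0$, Itô's formula shows that
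$$\sigma_t^m\exp\Big(\varrho mt-\frac{m^2}2\int_0^t\sigma_u^{-2}du\Big) \tag{A.1}$$
is a local martingale. By the form of the scale function, $\sup_{t\le\tau_1}\sigma_t$ has all moments. So optional stopping applies for small $m$, and
$$\mathbf E\exp(\varrho m\tau_1-m^2\Theta/2)=1.$$
Hence $1-\mathbf Ee^{-m^2\Theta/2}=\mathbf E(e^{\varrho m\tau_1}-1)e^{-m^2\Theta/2}\sim\varrho\check\tau m$. Equivalently,
$$1-\mathbf Ee^{-t\Theta}\sim\varrho\check\tau\sqrt{2t},\qquad t\to0. \tag{A.2}$$

*Step 2: localization.* Call a *dip* a piece of the path that starts when $\sigma$ hits $h^2$ and ends when it next hits $h$. By the strong Markov property, successive dips are i.i.d. They are independent of the pieces between them, and therefore of their number $N$ in the first cycle.

Starting from $h$, the probability of reaching $h^2$ before $2$ tends to $1/2$. Thus $\mathbf EN^2\le C$.

Let $\Delta_i$ and $\Theta_i$ be the duration and the information of the $i$-th dip. For small $h$, the drift of $\sigma^2$ is at least one while $\sigma\le h$. So the mean time to reach $h$ from below is at most $h^2$, and $\mathbf P(\Delta_1>2jh^2)\le2^{-j}$.

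Stopping (A.1) at the end of a dip gives $\mathbf E\exp(\varrho m\Delta_1-m^2\Theta_1/2)=h^m$ for $m\le1$. It follows that $1-\mathbf Ee^{-m^2\Theta_1/2}\le Cm\ln(1/h)$, and so
$$\mathbf P(\Theta_1>x)\le Cx^{-1/2}\ln(1/h),\qquad x\ge1. \tag{A.3}$$
Outside the dips $\sigma\ge h^2$. By the formula for cycle means, the information $\Theta_0$ collected there has mean $O(\ln(1/h))$.

Remove from the cycle the dip with the largest information, provided that it exists and lasts at most $h^{3/2}$. Let $\Theta'$ be the information that remains. With $t=h^{2k+1}$,
$$\min(1,t\Theta')\le t\Theta_0+\sum_{1\le i<j\le N}\min(1,t\Theta_i,t\Theta_j)+\sum_{i=1}^N\mathbf 1_{\{\Delta_i>h^{3/2}\}} .$$
By (A.3) and independence,
$$\mathbf E\min(1,h^{2k+1}\Theta')=O\big(h^{2k+1}\ln^3(1/h)\big)=o(h^{k+1}). \tag{A.4}$$

*Step 3: the limit.* By subadditivity and (A.4), the remaining information changes $\Phi(h^{2k}g_{0,h})$ by $o(h^{k+1})$. The bound (A.4) also gives $\mathbf E\min(1,h^{2k}\Theta')=o(h^k)$. So, by (A.2), uniformly for bounded $x\ge0$,
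$$\mathbf E\big[1-e^{-xh^{2k}(\Theta-\Theta')}\big]=h^k\big(\varrho\check\tau\sqrt{2x}+o(1)\big).$$
After magnification by $1/h$, the removed dip has length at most $\sqrt h$. Let $g^-(u)$ and $g^+(u)$ be the infimum and supremum of $g$ on $[u-\sqrt h,u+\sqrt h]$. The contribution of the removed dip to $\check\tau\Phi(h^{2k}g_{0,h})$ lies between the two quantities
$$h\int\mathbf E\big[1-e^{-g^\pm(u)h^{2k}(\Theta-\Theta')}\big]du .$$
Since $g$ is uniformly continuous and has compact support,
$$h^{-(k+1)}\Phi(h^{2k}g_{0,h})\to\sqrt2\,\varrho\int\sqrt g .$$
This is H₂ with $d=k+1>1$ and a $1/2$-stable medium. Lemma 5.3, Theorem 4.4 and Proposition 4.5(ii) complete the proof. ∎
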